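# A divergence-driven dynamo and lower bounds for deep learning methods for the nonstationary Magneto-hydrodynamics equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the error of residual-based deep learning methods for the two-dimensional Magneto-hydrodynamics equations depends on the viscosity $\nu$. The magnetic Prandtl number is fixed, and the two divergence constraints are only penalized. We construct an exact, exponentially growing solution of the unforced momentum and induction equations in the plane, whose only defects are steady divergences. It follows that, for solutions and forces with uniform bounds, there are networks whose loss is $O(\nu\log(1/\nu))$ and whose error tends to infinity as $\nu\to0$. For the fluid at rest, a loss $\delta^2\le1$ permits an error $c\delta\exp(c\delta^2/\nu)$. We prove the matching upper bound $C\delta\exp(C\delta^2/\nu)$ for a loss with additional boundary and Hodge terms, and for the ordinary loss in the periodic case.

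## 1 Introduction

Deep neural networks (DNN) are now widely used as trial functions for partial differential equations. In the physics-informed approach [12], the network minimizes a sum of squared residuals, with the constraints included as penalties. An error estimate then converts the attained loss into a distance from the solution.

The Magneto-hydrodynamics (MHD) equations govern conducting fluids such as plasmas and liquid metals, often at very small viscosity $\nu$ and magnetic diffusivity $\mu$. They carry two constraints, $\operatorname{div}u=0$ and $\operatorname{div}B=0$. Brackbill and Barnes [2] observed that a small violation of the second can spoil a computation. Guan et al. [6] found experimentally that networks satisfying both constraints exactly are more accurate than penalized ones.

Qiu [11] analysed a loss for two-dimensional MHD that penalizes both constraints. Theorem 4 of [11] states an error bound that is linear in the divergence residuals. Its hypothesis also controls the network in $L^4(0,T;H^1)$, and the dependence on $\nu$ and $\mu$ is not tracked. The method comes from the Navier–Stokes analysis of Biswas, Tian and Ulusoy [1]. The estimates of De Ryck, Jagtap and Mishra [3] likewise involve norms of the network. Examples in which residual minimization fails are known for Hamilton–Jacobi equations and conservation laws [4, 14]. We know of no published lower bound describing the dependence on the diffusivities for MHD.

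We ask whether such an estimate can be made independent of both the diffusivities and the norms of the network. It cannot. Fix $\mu/\nu$, and let $E(\delta)$ be the largest $L^2$ error among networks whose loss (8) is at most $\delta^2\le1$. For the fluid at rest we prove
$$c\,\delta\,e^{c\delta^2/\nu}\le E(\delta)\le C\,\delta\,e^{C\delta^2/\nu}.$$
For every solution satisfying the uniform bound (3), the loss stops certifying accuracy at a level of order $\nu\log(1/\nu)$. We also find the penalty weight needed for a uniform estimate and, up to a logarithm, the best use that can be made of an a priori $H^1$ bound.

The loss (8) dominates the mean-square loss of [11], so the lower bounds apply to that loss too. The upper bound in a bounded domain uses the additional terms. All results concern the worst case over networks of unrestricted size, and we make no claim about which network a training algorithm finds.

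The lower bounds come from a dynamo. Planar dynamos are excluded by Zeldovich's theorem [16], and compressibility alone does not help (compare [7] for the axisymmetric case). We show that the two divergence errors together do produce one. Our ansatz is a planar version of that of Weber and Davis [15]. Prescribing the field and solving for the flow is a classical device of dynamo theory, see Lortz [9]. Here we prescribe a growing mode and solve for both divergence errors.

Section 2 collects preliminaries. Section 3 constructs the dynamo and proves the lower bounds. Section 4 proves the upper bound and the sharpness statements.

## 2 Preliminaries

### 2.1 The Magneto-hydrodynamics equations

Let $\Omega\subset\mathbb R^2$ be a bounded convex domain with smooth boundary, and let $\Omega_T=\Omega\times(0,T)$. Fix a coupling coefficient $S>0$, and let $0<\nu,\mu\le1$. Define
$$
\begin{aligned}
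\mathfrak L_f[u,B,p]&=\partial_tu-\nu\Delta u+(u\cdot\nabla)u+S\,B\times\operatorname{curl}B+\nabla p-f,\\
\mathfrak L_B[u,B]&=\partial_tB+\mu\operatorname{curl}\operatorname{curl}B-\operatorname{curl}(u\times B).
\end{aligned}
$$
We use the planar conventions
$$u^\perp=(-u_2,u_1),\qquad u\times B=u^\perp\cdot B,\qquad B\times\operatorname{curl}B=-(\operatorname{curl}B)B^\perp.$$
Here $\operatorname{curl}B=\partial_1B_2-\partial_2B_1$. For a scalar $a$, we set $\nabla^\perp a=(\nabla a)^\perp$ and $\operatorname{curl}a=-\nabla^\perp a$. We often use
$$(u\cdot\nabla)u=(\operatorname{curl}u)u^\perp+\tfrac12\nabla|u|^2.\tag{1}$$

Throughout, $(u^*,B^*,p^*)$ is a smooth solution of
$$
\begin{gathered}
\mathfrak L_f=0,\quad \mathfrak L_B=0,\quad \operatorname{div}u=\operatorname{div}B=0\quad\text{in }\Omega_T,\\
u=0,\quad B\cdot n=0,\quad \operatorname{curl}B=0\quad\text{on }\partial\Omega,
\end{gathered}\tag{2}
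$$
with initial values $(u_0,B_0)$. We assume
$$\|u^*\|_{C^1(\overline{\Omega_T})}+\|B^*\|_{C^1(\overline{\Omega_T})}+\|p^*\|_{L^\infty}+\|f\|_{L^\infty}\le K_*.\tag{3}$$
The *rest state* is the zero solution with $f=0$.

The constants $c,C>0$ depend only on $\Omega,T,S,K_*$ and $\kappa:=\mu/\nu$. In Theorem 4 they do not depend on $\kappa$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$.

Let $\mathbb P$ be the Leray projection, and let $\mathbb G=\mathbb I-\mathbb P$ be the orthogonal projection onto gradients. We use the following standard inequalities [5, 8, 13]:
$$\|\psi\|_{L^4(\Omega)}^2+\|\psi\|_{L^2(\partial\Omega)}^2\le C\|\psi\|\,\|\psi\|_{H^1},\tag{4}$$
$$
\begin{aligned}
\|\mathbb Pb\|_{H^1}&\le C(\|b\|+\|\operatorname{curl}b\|),\\
\|\mathbb Gb\|_{H^1}&\le C(\|\operatorname{div}b\|+\|b\cdot n\|_{H^{1/2}(\partial\Omega)}),
\end{aligned}\tag{5}
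$$
$$\sup_{0\le t\le T}\|\psi(t)\|_{L^4}\le C\bigl(\|\psi\|_{L^2(0,T;H^1)}+\|\partial_t\psi\|_{L^2(\Omega_T)}\bigr).\tag{6}$$
The last combines the trace embedding into $C([0,T];H^{1/2})$ with $H^{1/2}(\Omega)\subset L^4(\Omega)$.

### 2.2 Neural networks

Fix a nonpolynomial $C^\infty$ activation function, for example $\tanh$. Let $\mathfrak F$ be the set of triples $(u_\theta,B_\theta,p_\theta)$ realized by feedforward networks in $(x,t)$, of arbitrary width and depth.

**Lemma 1** ([10, Theorem 4.1]). *Every smooth triple on $\overline{\Omega_T}$ is a limit in $C^2(\overline{\Omega_T})$ of networks in $\mathfrak F$ with one hidden layer.*

## 3 Lower bounds for DNN

The mean-square loss of [11] is
$$L=L_{\rm int}+\|u\|^2_{L^2(\partial\Omega\times(0,T))}+\|B\cdot n\|^2_{L^2(\partial\Omega\times(0,T))},\tag{7}$$
where
$$L_{\rm int}=\|\mathfrak L_f\|^2_{L^2(\Omega_T)}+\|\mathfrak L_B\|^2_{L^2(\Omega_T)}+\|\operatorname{div}u\|^2_{L^2(\Omega_T)}+\|\operatorname{div}B\|^2_{L^2(\Omega_T)}.$$
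We work with a larger loss. It contains the initial data, all three boundary conditions, and the time derivatives of the gradient parts in the Hodge decomposition:
$$
\begin{aligned}
J={}&L_{\rm int}+\|u(0)-u_0\|^2+\|B(0)-B_0\|^2\\
&+\|u\|^2_{H^1(0,T;H^1(\partial\Omega))}+\|B\cdot n\|^2_{L^2(0,T;H^{1/2}(\partial\Omega))}+\|\operatorname{curl}B\|^2_{L^2(\partial\Omega\times(0,T))}\\
&+\|\partial_t\mathbb Gu\|^2_{L^2(\Omega_T)}+\|\partial_t\mathbb GB\|^2_{L^2(\Omega_T)}.
\end{aligned}\tag{8}
$$
Since $L\le J$, this only strengthens the lower bounds. Put
$$\operatorname{err}=\|u-u^*\|_{L^2(\Omega_T)}+\|B-B^*\|_{L^2(\Omega_T)},$$
$$E(\delta)=\sup\{\operatorname{err}:\ (u,B,p)\in\mathfrak F,\ J\le\delta^2\}.$$

The terms of $J$, the error and the $L^2(0,T;H^1)$ norm are all continuous on $C^2(\overline{\Omega_T})$. By Lemma 1, it is therefore enough to construct smooth triples.

### 3.1 An exponentially growing solution

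Let $(r,\varphi)$ be polar coordinates, with unit vectors $e_r,e_\varphi$.

**Theorem 1.** *Let $\nu=1$, $\mu=\kappa$ and $f=0$, where $\kappa>0$ is arbitrary. There are smooth rotationally symmetric fields on $\mathbb R^2$,*
$$\mathbf U=U(r)e_r,\quad \mathbf M=M(r)e_r,\quad \mathbf V=\frac{\Gamma(r)}r e_\varphi,\quad \mathbf W=a'(r)e_\varphi\not\equiv0,$$
*such that for every $\alpha\in\mathbb R$ the pair*
$$u=\mathbf U+\alpha e^t\,\mathbf V,\qquad B=S^{-1/2}\bigl(\mathbf M+\alpha e^t\,\mathbf W\bigr)\tag{9}$$
*satisfies $\mathfrak L_f=0$ and $\mathfrak L_B=0$ on $\mathbb R^2\times\mathbb R$, with a smooth pressure. The fields $\mathbf U,\mathbf M,\mathbf W$ have compact support, and $\mathbf V$ and its derivatives are $O(e^{-r})$.*

The fields $\mathbf V$ and $\mathbf W$ are solenoidal, so the divergences of (9) depend on neither $t$ nor $\alpha$.

*Proof.* **Step 1: reduction.** Put $H=ra'$. Then $\operatorname{curl}\mathbf W=\Delta a=H'/r$ and $\operatorname{curl}\mathbf V=\Gamma'/r$, while $\mathbf U$ and $\mathbf M$ are curl-free. For (9) we have
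$$u\times B=S^{-1/2}\alpha e^t\,(Ua'-M\Gamma/r),$$
and therefore
$$\mathfrak L_B=S^{-1/2}\alpha e^t\,\nabla^\perp\bigl(a-\kappa\Delta a+Ua'-M\Gamma/r\bigr).$$
By (1), when the pressure is radial, the angular component of $\mathfrak L_f$ is
$$\frac{\alpha e^t}{r}\bigl(\Gamma-\Gamma''+\Gamma'/r+U\Gamma'-MH'\bigr).$$
The radial component is a smooth field of the form $F(r,t)e_r$. It is a gradient, and we cancel it with the pressure.

It thus suffices to solve
$$
\begin{pmatrix}a'&-\Gamma/r\\ \Gamma'&-H'\end{pmatrix}\begin{pmatrix}U\\M\end{pmatrix}
=\begin{pmatrix}g_1\\g_2\end{pmatrix}
:=\begin{pmatrix}\kappa(a''+a'/r)-a\\ \Gamma''-\Gamma'/r-\Gamma\end{pmatrix}.\tag{10}
$$
We regard (10) as an algebraic system for $U$ and $M$. Its determinant is
$$\frac{\Gamma\Gamma'-HH'}r=\frac{Q'}{2r},\qquad Q:=\Gamma^2-H^2.$$
We shall choose $a$ and $\Gamma$ so that $Q'$ vanishes on $(0,\infty)$ only at $r=1$, while $g_1=g_2=0$ near $0$, $1$ and $\infty$.

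**Step 2: the profiles.** Let $a_1,\Gamma_1$ solve the linear equations $g_1=0$, $g_2=0$ on $(0,\infty)$, with
$$a_1(1)=2\kappa,\quad a_1'(1)=0,\qquad \Gamma_1(1)=1,\quad \Gamma_1'(1)=0.$$
Then $\Gamma_1''(1)=1$, and $H_1=ra_1'$ satisfies $H_1(1)=0$ and $H_1'(1)=2$. Hence $Q_1=\Gamma_1^2-H_1^2$ satisfies
$$Q_1(1)=1,\qquad Q_1'(1)=0,\qquad Q_1''(1)=2-8<0.$$

Let $I_j,K_j$ denote the modified Bessel functions. The positive functions $rI_1$ and $rK_1$ both solve $g_2=0$. The first tends to zero at the origin, with $(rI_1)'=rI_0>0$. The second tends to zero at infinity, with $(rK_1)'=-rK_0<0$.

We can therefore choose a smooth $Q>0$ on $(0,\infty)$ such that:

- $Q'>0$ on $(0,1)$ and $Q'<0$ on $(1,\infty)$;
- $Q=(rI_1)^2$ near $0$, $Q=Q_1$ near $1$, and $Q=(rK_1)^2$ for large $r$.

Choose any $a\in C_c^\infty(0,\infty)$ that equals $a_1$ near $1$, and define
$$H=ra',\qquad \Gamma=\sqrt{Q+H^2}.$$

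**Step 3: solving for $U$ and $M$.** The function $\Gamma$ is smooth and positive. The pair $(a,\Gamma)$ equals $(0,rI_1)$ near $0$, $(a_1,\Gamma_1)$ near $1$, and $(0,rK_1)$ near infinity. Consequently $g_1$ and $g_2$ have compact support in $(0,\infty)\setminus\{1\}$, where $Q'\ne0$. The functions
$$U=\frac{2(\Gamma g_2-rH'g_1)}{Q'},\qquad M=\frac{2(Hg_2-r\Gamma'g_1)}{Q'},$$
extended by zero, are smooth, have compact support and solve (10).

Near the origin, $\mathbf V=\nabla^\perp I_0(r)$ is smooth. For large $r$, $\mathbf V=K_1(r)e_\varphi$ has the stated decay. Finally, $\mathbf W\not\equiv0$ because $H'(1)=2$. $\square$

**Remark 1.** Both defects and the magnetic coupling are needed for such a solution. Consider smooth, rapidly decaying solutions of $\mathfrak L_f=\mathfrak L_B=0$ in the plane, with $f=0$.

- If $\operatorname{div}u=0$, the total energy is nonincreasing.
- If $\operatorname{div}B=0$, then $B=\nabla^\perp A$ with $\partial_tA+u\cdot\nabla A=\mu\Delta A$, so $\|A\|_{L^\infty}$ is nonincreasing.
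- If $B=0$, then $\omega=\operatorname{curl}u$ solves $\partial_t\omega+\operatorname{div}(u\omega)=\nu\Delta\omega$, so $\|\omega\|_{L^1}$ is nonincreasing.

### 3.2 Small loss and large error

We first localize and rescale (9). Fix $x_0\in\Omega$ at maximal distance from $\partial\Omega$. Fix a smooth cutoff $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Fix $R\ge8$ so that $\mathbf U,\mathbf M,\mathbf W$ are supported in $\{r<R/2\}$.

Given $N\ge1$, $\ell>0$, $\alpha>0$ and a smooth function $\beta$, put
$$\xi=\frac{x-x_0}{\ell},\qquad s=N+\frac{\nu(t-T)}{\ell^2},$$
and define
$$
\begin{aligned}
u^\sharp&=\frac\nu\ell\,\beta(s)\Bigl(\mathbf U(\xi)+\alpha e^s\chi\Bigl(\frac{|\xi|}{RN}\Bigr)\mathbf V(\xi)\Bigr),\\
B^\sharp&=\frac{\nu}{\ell\sqrt S}\,\beta(s)\bigl(\mathbf M(\xi)+\alpha e^s\mathbf W(\xi)\bigr).
\end{aligned}\tag{11}
$$
Let $p^\sharp$ be the radial pressure, vanishing at infinity, that cancels the radial component of the unforced momentum residual. All three fields are supported in $|x-x_0|\le RN\ell$.

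Use the variables $(\xi,s)$, with fields measured in units of $\nu/\ell$ and pressure in units of $(\nu/\ell)^2$. The equations are then those of Theorem 1. On returning to $(x,t)$, squared norms acquire the following factors.

| Quantity | Norm | Factor |
|---|---|---|
| equation residuals, time derivatives | $L^2$ in space and time | $\nu^3/\ell^2$ |
| first spatial derivatives | $L^2$ in space and time | $\nu$ |
| fields | $L^2$ in space and time | $\nu\ell^2$ |
| fields at a fixed time | $L^2$ in space | $\nu^2$ |

On an interval where $\beta=1$, the induction residual is zero. The only momentum residual is the commutator of the Laplacian with the cutoff, because $\mathbf U=\mathbf M=\mathbf W=0$ wherever the cutoff differs from $1$. In the scaled variables, this residual $\widetilde{\mathfrak L}_f$ satisfies
$$\|\widetilde{\mathfrak L}_f(s)\|_{L^2(\mathbb R^2)}\le C\alpha e^s\,RN\,e^{-RN/2}\le C\alpha e^{s-2N}.\tag{12}$$

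**Theorem 2.** *Consider the rest state. There is $c_0>0$ with the following property. For $N\ge1$ with $\nu N\le c_0$, and for every $\sigma>0$, there is a smooth triple, vanishing near $\partial\Omega$, whose divergences are independent of time and satisfy*
$$\|\operatorname{div}u\|^2+\|\operatorname{div}B\|^2\le C\nu N.$$
*The remaining terms of $J$ sum to at most $C(\nu^2+\sigma^2)$. Moreover,*
$$\|B\|_{L^2(\Omega_T)}\ge\frac{c\,\sigma e^N}{\sqrt N},\qquad \|(u,B)\|_{L^2(0,T;H^1)}\le C\Bigl(\sqrt{\nu N}+\frac{\sigma e^N}{\sqrt\nu}\Bigr).\tag{13}$$

*Proof.* Use (11) with $\beta\equiv1$, $\ell^2=\nu T/N$ and $\alpha=\sigma/\nu$. Then $t\in[0,T]$ corresponds to $s\in[0,N]$. The radius of the support is $R\sqrt{\nu NT}$. For small $c_0$ the support lies inside $\Omega$, and all boundary terms vanish.

The angular parts are solenoidal with compact support in $\Omega$, so they are annihilated by $\operatorname{div}$ and by $\mathbb G$. The radial parts are steady. Hence $\partial_t\mathbb Gu=\partial_t\mathbb GB=0$, and
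$$\|\operatorname{div}u\|^2+\|\operatorname{div}B\|^2\le C\nu^2/\ell^2\le C\nu N.$$
The initial terms are at most $C\nu^2(1+\alpha^2)=C(\nu^2+\sigma^2)$. We have $\mathfrak L_B=0$, and (12) gives
$$\|\mathfrak L_f\|^2_{L^2(\Omega_T)}\le C\frac{\nu^3}{\ell^2}\alpha^2e^{-2N}\le C\sigma^2Ne^{-2N}\le C\sigma^2.$$

Since $\mathbf M$ and $\mathbf W$ are pointwise orthogonal,
$$\|B\|^2_{L^2(\Omega_T)}\ge c\,\nu\ell^2\alpha^2\int_0^Ne^{2s}\,ds\ge \frac{c\,\sigma^2e^{2N}}N.$$
Finally, the squared $L^2(\Omega_T)$ norm of the gradients is at most $C\nu(N+\alpha^2e^{2N})$. Poincaré's inequality gives the second bound in (13). $\square$

**Remark 2.** The divergences are steady, so measuring them in $L^4$ in time, as in [11, Theorem 4], changes nothing. For $\nu\le\varepsilon\le c_0$, take $\nu N=\sigma=\varepsilon$. The sum in the hypothesis of that theorem, without its two $H^1$ terms, is then $O(\varepsilon^2)$. The error is at least $c\,\varepsilon e^{\varepsilon/(2\nu)}$.

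For a general solution, we switch the solution off in a small space-time cylinder and run the dynamo inside it.

**Theorem 3.** *Let $(u^*,B^*,p^*)$ satisfy (2) and (3). There are $c_0,N_0>0$ with the following property. For $N\ge N_0$ with $\nu N\le c_0$, there is a smooth triple that equals the solution near $\partial\Omega$ and near $t=0$, and satisfies*
$$J\le C\nu N,\qquad \|B-B^*\|_{L^2(\Omega_T)}\ge c\,\nu^{3/2}e^N.$$

*Proof.* Put $\rho=R\nu N$. Choose $c_0$ so that $2\rho<\min\{1,T,\operatorname{dist}(x_0,\partial\Omega)\}$, and set
$$\zeta(x,t)=1-\chi\Bigl(\frac{|x-x_0|}{2\rho}\Bigr)\chi\Bigl(\frac{T-t}{2\rho}\Bigr).$$
Use (11) with $\ell=\nu$, $\alpha=1$, and a fixed $\beta$ equal to $0$ for $s\le0$ and to $1$ for $s\ge1$. Define
$$(u,B,p)=\zeta\,(u^*,B^*,p^*)+(u^\sharp,B^\sharp,p^\sharp).$$
The second summand is supported in $\{|x-x_0|\le\rho,\ t\ge T-\nu N\}$, where $\zeta$ and all its derivatives vanish. There are therefore no cross terms, and the residuals add, with $f$ assigned to the first summand. The initial and boundary terms of $J$ are zero.

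For the first summand, (2) gives
$$
\begin{aligned}
\mathfrak L_f[\zeta u^*,\zeta B^*,\zeta p^*]={}&(\zeta-1)f+(\partial_t\zeta-\nu\Delta\zeta)u^*-2\nu(\nabla\zeta\cdot\nabla)u^*+p^*\nabla\zeta\\
&+(\zeta u^*\cdot\nabla)(\zeta u^*)-\zeta(u^*\cdot\nabla)u^*\\
&+S\zeta B^*\times\bigl(\operatorname{curl}(\zeta B^*)-\operatorname{curl}B^*\bigr).
\end{aligned}
$$
By (3) and $\nu\le\rho$, this is bounded by $C/\rho$. It is supported in a set of measure at most $C\rho^3$.

The same two properties hold for $\mathfrak L_B[\zeta u^*,\zeta B^*]-\zeta\mathfrak L_B[u^*,B^*]$, which contains only first derivatives of the solution. They also hold for the two divergences, and for $\partial_t((\zeta-1)u^*)$ and $\partial_t((\zeta-1)B^*)$. The last two fields control the Hodge terms, because $\mathbb Gu^*=\mathbb GB^*=0$. The first summand thus contributes at most $C\rho$ to $J$.

For the second summand, $\nu^3/\ell^2=\nu$. On $0\le s\le1$, its scaled residuals are bounded in $L^2(\mathbb R^2)$ uniformly in $N$. On $1\le s\le N$, (12) applies. So the equation residuals contribute at most $C\nu$. The Hodge terms involve only $\beta'\mathbf U$ and $\beta'\mathbf M$, and also contribute at most $C\nu$. The divergences contribute at most $C\nu N$. Hence $J\le C\nu N$.

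Let $N\ge2$, and consider the set $\{|\xi|\le R,\ N-1\le s\le N\}$. On it $B=B^\sharp$ has $L^2$ norm at least $c\nu^{3/2}e^N$, whereas $B^*$ has $L^2$ norm at most $C\nu^{3/2}$. Taking $N_0$ large proves the error bound. $\square$

This proof uses (3) only near $(x_0,T)$. It therefore also applies to solutions with boundary layers, provided they remain uniformly regular near that point.

## 4 Sharp convergence rates and stability of DNN

We now show that nothing worse than the dynamo can occur for the loss $J$. As in [1, 11], we split off the part of the error that violates the constraints and estimate the energy of the remainder. To avoid a factor $\exp(C/\nu)$, the diffusion is used to absorb only terms that contain a constraint residual.

Let $\mathcal V=\{\psi\in H_0^1(\Omega)^2:\operatorname{div}\psi=0\}$.

**Lemma 2.** *For $e\in H^1(\Omega)^2$, let $v\in\mathcal V$ satisfy $(\nabla v,\nabla\psi)=(\nabla e,\nabla\psi)$ for all $\psi\in\mathcal V$. Then $w=e-v$ satisfies*
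$$\|w\|_{H^1}\le C\bigl(\|\operatorname{div}e\|+\|e\|_{H^{1/2}(\partial\Omega)}\bigr),\qquad \|w\|\le C\bigl(\|\mathbb Ge\|+\|e\|_{L^2(\partial\Omega)}\bigr).$$

*Proof.* The field $w$ solves the unforced stationary Stokes problem with the divergence and boundary values of $e$. The first bound is the standard estimate for this problem [5, Chapter I].

For the second, solve $-\Delta\psi+\nabla q=w$ with $\psi\in\mathcal V$. Stokes regularity [13, Chapter I] gives $\|\psi\|_{H^2}+\|\nabla q\|\le C\|w\|$. Since $(\nabla w,\nabla\psi)=0$ and $(v,\nabla q)=0$,
$$\|w\|^2=-\int_{\partial\Omega}e\cdot\partial_n\psi+(\mathbb Ge,\nabla q).$$
The trace theorem finishes the proof. $\square$

**Theorem 4.** *Assume (2) and (3), and let $m=\min(\nu,\mu)$. Let $(u,B,p)$ be a smooth triple with $J\le\delta^2$, and put*
$$D=\|\operatorname{div}u\|^2_{L^2(\Omega_T)}+\|u\|^2_{L^2(0,T;H^1(\partial\Omega))},$$
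$$\Lambda=\|(u-u^*,B-B^*)\|_{L^2(0,T;H^1)}.$$
*Then $D\le\delta^2$, and, with $C$ independent of $\nu$ and $\mu$,*
$$\sup_{0\le t\le T}\bigl(\|u-u^*\|+\|B-B^*\|\bigr)\le C\delta\,e^{CD/m}.\tag{14}$$
*If $\delta\le1$, the left side is also at most $C\delta(1+\Lambda)$.*

*Proof.* Rescaling the magnetic fields by $\sqrt S$ changes $J$ by a bounded factor, so we assume $S=1$.

**Step 1: decomposition.** Write $u-u^*=v+w$ as in Lemma 2. Put
$$b=B-B^*,\quad h=\mathbb Pb,\quad z=\mathbb Gb,\quad j=\operatorname{curl}b=\operatorname{curl}h,\quad Z=u^*+w.$$
Define the functions of time
$$y=\|v\|^2+\|b\|^2,\qquad X=\|v\|_{H^1}+\|h\|_{H^1},\qquad d=\|\operatorname{div}u\|+\|u\|_{H^1(\partial\Omega)},$$
$$\eta=d+\|z\|_{H^1}+\|\partial_tw\|+\|\mathfrak L_f\|+\|\mathfrak L_B\|+\|\operatorname{curl}B\|_{L^2(\partial\Omega)}.$$
Apply Lemma 2 to $u-u^*$ and to its time derivative, and use (5) and (6). We obtain
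$$
\begin{gathered}
\|w\|_{H^1}+\|u\|_{L^\infty(\partial\Omega)}\le Cd,\qquad \int_0^T\eta^2\,dt\le C\delta^2,\\
\sup_t\bigl(\|w\|_{L^4}+\|z\|_{L^4}\bigr)\le C\delta.
\end{gathered}\tag{15}
$$
In particular, $y(0)\le C\delta^2$.

**Step 2: energy identities.** Test the difference of the momentum equations with $v$. By (1) and the definition of $v$,
$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}\|v\|^2+\nu\|\nabla v\|^2={}&(\mathfrak L_f-\partial_tw,v)-(\operatorname{curl}v,Z\times v)-(\operatorname{curl}w,Z\times v)\\
&-(\operatorname{curl}u^*,w\times v)-(\operatorname{curl}B^*,v\times b)-(j,v\times B).
\end{aligned}\tag{16}
$$
Next write $u\times B-u^*\times B^*=F_1+F_2$, where
$$F_1=v\times B+Z\times h+w\times z,\qquad F_2=u^*\times z+w\times B^*.$$
On $\partial\Omega$ we have $F_1=u\times b$ and $j=\operatorname{curl}B$. Test the difference of the induction equations with $b$, and integrate the terms containing $j$ and $F_1$ by parts:
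$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}\|b\|^2+\mu\|j\|^2={}&(\mathfrak L_B+\operatorname{curl}F_2,b)+(j,v\times B)+(j,Z\times h)+(j,w\times z)\\
&+\int_{\partial\Omega}(\mu\operatorname{curl}B-u\times b)\,b\cdot n^\perp.
\end{aligned}\tag{17}
$$
The terms $(j,v\times B)$ cancel when (16) and (17) are added.

**Step 3: the remaining terms.** If $\operatorname{div}\psi=0$ and $\psi\cdot n=0$, then (1) gives
$$(\operatorname{curl}\psi,Z\times\psi)=\int_\Omega\Bigl(\psi\cdot(\psi\cdot\nabla)Z-\tfrac12|\psi|^2\operatorname{div}Z\Bigr)+\tfrac12\int_{\partial\Omega}|\psi|^2\,Z\cdot n.$$
Apply this with $\psi=v$ and $\psi=h$. Since $Z=u$ on $\partial\Omega$, (3), (4) and (15) yield
$$|(\operatorname{curl}v,Z\times v)|+|(j,Z\times h)|\le Cy+Cd\sqrt y\,X.$$

By Hölder's inequality, $H^1\subset L^4$ and (15),
$$|(\operatorname{curl}w,w\times v)|+|(j,w\times z)|\le Cd\bigl(\|w\|_{L^4}+\|z\|_{L^4}\bigr)X\le C\delta\,d\,X.$$

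By (4), (5) and $\mu\le1$, the boundary integral in (17) is at most
$$
\begin{aligned}
&C\mu\eta\bigl(\sqrt y+\|j\|+\eta\bigr)+Cd\sqrt y\,(X+\eta)\\
&\qquad\le\tfrac\mu2\|j\|^2+C(1+d^2)y+C\eta^2+Cd\sqrt y\,X.
\end{aligned}
$$

All other terms are at most $C(y+\eta^2)$, by (3) and $\|\operatorname{curl}F_2\|\le C\eta$. Also, by (5), $mX^2\le C(\nu\|\nabla v\|^2+\mu\|j\|^2+y)$. Altogether,
$$y'+c\,mX^2\le C(1+d^2)y+C\eta^2+Cd\,(\sqrt y+\delta)X.\tag{18}$$

**Step 4: conclusion.** Young's inequality turns (18) into
$$y'\le C\Bigl(1+\frac{d^2}m\Bigr)y+C\eta^2+C\delta^2\frac{d^2}m.$$
Since $\int_0^Td^2\,dt\le2D$, Grönwall's inequality gives
$$\sup_t y\le C\delta^2(1+D/m)e^{CD/m}.$$
Together with (15), this proves (14).

If $\delta\le1$, apply Grönwall's inequality directly to (18). We have $\|X\|_{L^2(0,T)}\le C(\Lambda+\delta)$, so $Y=\sup_ty$ satisfies
$$Y\le C\delta^2+C\delta(\sqrt Y+\delta)(\Lambda+\delta).$$
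Hence $\sqrt Y\le C\delta(1+\Lambda)$, and (15) gives the last assertion. $\square$

**Remark 3 (periodic case).** On the torus, take the ordinary loss
$$J=L_{\rm int}+\|u(0)-u_0\|^2+\|B(0)-B_0\|^2.$$
Use $w=\mathbb Gu$ in the proof above. Then $(\partial_tw,v)=0$, $(\nabla w,\nabla v)=0$ and $\operatorname{curl}w=0$, so the bounds on $\partial_tw$ and $\sup_t\|w\|_{L^4}$ are not needed. Moreover, $\partial_tz=\mathbb G\mathfrak L_B$ and $\|v(0)\|\le\|u(0)-u_0\|$, and there are no boundary integrals.

Thus both estimates of Theorem 4 hold for $\operatorname{err}$, with no additional terms in the loss. The constructions of Section 3 are local and apply unchanged.

**Theorem 5.** *Fix $\kappa=\mu/\nu$, assume (2) and (3), and let $0<\delta\le1$.*

(i) *For the rest state,*
$$c\,\delta\,e^{c\delta^2/\nu}\le E(\delta)\le C\,\delta\,e^{C\delta^2/\nu}.$$

(ii) *For every such solution and all sufficiently small $\nu$,*
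$$
\begin{aligned}
E(\delta)&\le\nu^{1/4}&&\text{if }\ \delta^2\le c\,\nu\log(1/\nu),\\
e^{c\delta^2/\nu}\le E(\delta)&\le e^{C\delta^2/\nu}&&\text{if }\ \delta^2\ge C\nu\log(1/\nu).
\end{aligned}
$$

(iii) *The uniform bound $C\delta(1+\Lambda)$ is optimal up to a logarithm. For the rest state and every sufficiently large $\Lambda_0$, there are $\nu>0$ and a network with*
$$J\le\delta^2,\qquad \Lambda\le\Lambda_0,\qquad \operatorname{err}\ge \frac{c\,\delta\Lambda_0}{\log\Lambda_0}.$$

(iv) *For $\lambda\ge1$, let $J_\lambda$ be $J$ with the two divergence terms and the boundary term for $u$ multiplied by $\lambda$. If $\lambda\nu\ge1$, then $\operatorname{err}\le CJ_\lambda^{1/2}$ whenever $J_\lambda\le1$. If $\lambda\nu\to0$, then for the rest state there are networks with $J_\lambda\le1$ and $\operatorname{err}\to\infty$.*

*Proof.* All upper bounds follow from Theorem 4, since $m=\min(1,\kappa)\nu$ and $D\le\delta^2$. For the first line of (ii), choose $c$ so small that the exponential in (14) is at most $\nu^{-1/8}$. For (iv), use $J\le J_\lambda$ and $D\le J_\lambda/\lambda$.

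For the lower bounds in (i)–(iii), impose
$$\nu N=c_1\delta^2,\qquad \sigma=\sqrt{\nu N}.$$
Choose $c_1\le\min(c_0,1,1/\kappa)$ so small that Theorems 2 and 3 give $J\le\delta^2/2$. Lemma 1 then replaces each smooth triple by a network, losing at most a factor $2$ in each bound.

(i) If $N\ge1$, then (13) gives $\operatorname{err}\ge c\delta e^N/\sqrt N\ge c\delta e^{N/2}$. If $N<1$, take $u=0$, $p=0$ and $B=c\delta B_1$, where $B_1\ne0$ is a fixed smooth solenoidal field with compact support. For small $c$ we have $J\le\delta^2/2$. The error is a fixed multiple of $\delta$, which suffices because $\delta^2/\nu$ is bounded in this case.

(ii) For $C$ large, the hypothesis gives $N\ge4\log(1/\nu)$. For small $\nu$, Theorem 3 then yields
$$\operatorname{err}\ge c\,\nu^{3/2}e^N\ge c\,\nu^{-1/2}e^{N/2}\ge e^{N/2}.$$

(iii) By (13), $\Lambda\le C_2\sqrt N e^N$ for some $C_2\ge1$. Determine $N\ge1$ from $2C_2\sqrt Ne^N=\Lambda_0$, and set $\nu=c_1\delta^2/N$. Then $N\le\log\Lambda_0$, and
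$$\operatorname{err}\ge \frac{c\,\delta e^N}{\sqrt N}\ge \frac{c\,\delta\Lambda_0}{\log\Lambda_0}.$$

(iv) Apply Theorem 2 with $N=c_1/(\lambda\nu)$ and a small fixed $\sigma$. Since $\lambda\nu\to0$ and $\lambda\ge1$, we have $N\to\infty$ and $\nu\to0$. After decreasing $c_1$ and $\sigma$ if necessary, eventually
$$J_\lambda\le C(c_1+\nu^2+\sigma^2)\le\tfrac12,\qquad \operatorname{err}\ge c\,\sigma e^{N/2}\to\infty.$$
Lemma 1 again supplies the networks. $\square$

The constants in the lower bounds depend on $\mu/\nu$. We have not determined the sharp exponent when this ratio tends to zero or infinity.
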